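\documentclass[11pt]{article}
\usepackage[letterpaper,top=2.2cm,bottom=2.2cm,left=2.7cm,right=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Phibar}{\overline{\Phi}}
\newcommand{\Nrm}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\alpha^{*}}
\newcommand{\para}[1]{\paragraph*{#1}}

\title{The Optimal Loss Shift in the Gaussian Approximation\\ of Differentially Private Compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

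\begin{document}
\maketitle

\begin{abstract}
Feldman and Shenfeld recently proved that the privacy loss of a composition is within a shift $O(\Delta\ln(1/\beta))$ of a Gaussian, up to an error $\beta$ in probability. Here $\Delta$ bounds the losses of all steps outside an event of probability $\beta/2$. Their shift is thus set by the largest losses that a step can have, and no lower bound accompanies it.

We determine the optimal shift for an arbitrary pair of distributions, without boundedness or moment assumptions. Consider $t$ identical steps and $1\ll\ln(1/\beta)\ll t$. Whenever the optimal shift is small compared with the range of the Gaussian, it is given by an explicit single-step quantity: the distance of a truncated R\'enyi divergence curve from a straight line, plus a weighted probability of large losses. Our upper and lower bounds match up to factors arbitrarily close to $1$ in the shift and in $\ln(1/\beta)$, and up to additive terms that do not grow as $\beta$ decreases. The upper bound implies the theorem of Feldman and Shenfeld. For DP-SGD with a fixed noise scale $\sigma$ and sampling rate $O(1/\sqrt t)$, it removes a factor $\exp(\sqrt{2\ln(t/\beta)}/\sigma)$ from their shift. In this setting we also find the exact leading constant, and the threshold in $\ln(1/\beta)$ at which the approximation breaks down.
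\end{abstract}

\section{Introduction}
A differentially private algorithm that runs for $t$ steps, such as differentially private stochastic gradient descent (DP-SGD) \cite{ACG16}, is usually analyzed through a dominating pair of product distributions $(P^t,Q^t)$ \cite{DRS22,ZDW22}. The privacy loss of this pair is a sum of independent terms, and one would like to replace it by a Gaussian $\Nrm(\mu,V)$. Privacy guarantees depend on events of very small probability, so the replacement has to be accurate far into the tails.

Feldman and Shenfeld \cite{FS26} formalized this requirement as \emph{Gaussian concentration}: the two distribution functions should agree up to a \emph{loss shift} $\alpha$ in the argument and a \emph{tail shift} $\beta$ in the value. Their main theorem \cite[Theorem~3.3]{FS26} first truncates the loss of one step on an event of probability at most $\beta/(2t)$. If the truncated loss stays within $\Delta$ of its mean, the theorem gives $\alpha=C\Delta\ln(2/\beta)$, where the proof yields $C=3692$.

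This bound treats every step as if its loss were of size $\Delta$, although such a loss may occur with probability as small as $\beta/t$. For DP-SGD with noise scale $\sigma$, the cutoff used in \cite{FS26} exceeds a typical loss by a factor of about $\exp(\sqrt{2\ln(t/\beta)}/\sigma)$. Moreover, once $\alpha$ exceeds $\sqrt{2V\ln(1/\beta)}$, the range of the Gaussian at level $\beta$, the bound no longer says anything about the shape of the distribution. One cannot then tell whether the approximation fails or only its analysis does.

We therefore ask what the smallest valid loss shift is for a given pair $(P,Q)$ and given $t$ and $\beta$.

\subsection{Our contributions}
Let $\opt(\beta)$ be this smallest shift. We define a quantity $\Psi(\beta)$ that is computed from a single step (Definition~\ref{def:psi}) and has two terms. The first is the largest distance between the R\'enyi divergence of order $1+s$ of the truncated composition and the Gaussian line $\mu+Vs/2$, over $|s|\le\sqrt{2\ln(1/\beta)/V}$. The second charges each loss larger than $\sqrt V$ by the factor by which it can raise a Gaussian tail. Our main result (Theorem~\ref{thm:main}) is that for every fixed $\eta>0$ and $1\ll\ln(1/\beta)\ll t$,
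\begin{align*}
 \opt(\beta)&\le(1+\eta)\,\Psi(\beta^{1+\eta})+O(\rho),\\
 \Psi(\beta)&\le(1+\eta)\,\opt(\beta^{1+\eta})+\sqrt V\bigl(1/t+\beta^{\Omega(1)}\bigr).
\end{align*}
Each inequality holds as soon as the first term on its right is a small fraction of $\sqrt{V\ln(1/\beta)}$. The term $\rho$ is the ratio of a truncated third absolute moment to the variance. It is independent of $\beta$, and it cannot be removed. Thus $\Psi$ decides both whether a composition is Gaussian-concentrated with a small shift and how small the shift is. The lower bound holds for every pair, and not only in the worst case.

\para{From the R\'enyi curve to the tails and back.}
For the upper bound we show that a nearly straight R\'enyi curve forces the higher moments of the steps to be small. This supplies the regularity that exponential tilting needs, so we do not have to assume it. For the lower bound we know the tails only down to the level $\beta^{1+\eta}$, whereas R\'enyi divergences depend on all of them. We first deduce from the tails of the sum that large single-step losses are rare. We then show that, once these are removed, the mean of the tilted sum cannot leave the range in which the tails are known.

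\para{Bounded privacy losses.}
If the losses are within $\Delta\ll\sqrt{V/\ln(1/\beta)}$ of their means, the coefficient of $\ln(1/\beta)$ in the optimal shift is $|\kappa_3|/(3V)$ up to explicit error terms, where $\kappa_3$ is the third central moment of the total loss (Corollary~\ref{cor:bounded}). In particular, as $\beta\to0$ the best constant in \cite[Theorem~3.3]{FS26} in this range is $1/3$.

\para{DP-SGD.}
Fix $\sigma$, let the sampling rate be $\lambda=O(1/\sqrt t)$, and put $\chi=e^{1/\sigma^2}-1$ and $W=t\lambda^2\chi$. For $\beta=t^{-\omega(1)}$, we show that the optimal shift is $(1+o(1))\,\lambda\chi(\chi+3)\ln(1/\beta)/3$ as long as $\ln(1/\beta)$ stays a constant factor below
\[
 \frac{\sigma^2\ln^2(t)}{8}\left(\sigma\sqrt W+\sqrt{1+\sigma^2W}\right)^2 .
\]
Above this threshold it is $\Omega(\sqrt W\ln(t))$ (Corollary~\ref{cor:sgd}). In comparison, the shift in \cite[Corollary~4.8]{FS26} is larger by a factor that tends to infinity with $t$ and is a power of $t$ when $\ln(1/\beta)$ is of order $\ln^2(t)$.

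\subsection{Related work}
Central limit theorems for composition appear in \cite{SMM19,DRS22}, and refinements by Edgeworth and saddle-point expansions in \cite{ZDLS20,AGA23}. R\'enyi and concentrated differential privacy \cite{Mir17,BS16,BDRS18} bound the R\'enyi curve from above. We use its two-sided distance from a line. The notion of approximation that we study is due to \cite{FS26}, whose theorem rests on a coupling of Sakhanenko \cite{Sak96}. Other upper bounds on the error of a Gaussian coupling are given in \cite{MZ12,FK23}. Most recently, Laha and Austern \cite{LA26} obtained explicit constants for statistics with bounded differences or sub-Gaussian Stein kernels.

The work closest to our upper bound is that of Sakhanenko \cite{Sak91,Sak09}. He estimates tail probabilities from both sides through the rate function of a truncated sum, with errors given by a modified Lyapunov ratio. Our Lemma~\ref{lem:tilt} is a standard estimate of this kind, going back to Cram\'er's method, and we claim no novelty for it. Treating large summands separately is also classical \cite{Nag79}, and $\kappa_3\ln(1/\beta)/(3V)$ is the familiar Cornish--Fisher correction of a quantile.

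The work closest to our lower bound reverses the Berry--Esseen inequality \cite{Roz78,HB84}. The use of an even nonnegative remainder in Lemma~\ref{lem:moments} comes from that literature. Those results concern the Kolmogorov distance, which is insensitive to the far tails. Necessary conditions for moderate deviations \cite{Led92,EL03} do concern the tails, and like ours they are obtained by planting one large summand. They are stated for a fixed distribution and at logarithmic accuracy. We know of no earlier result that gives matching bounds on the shift for an arbitrary distribution of the steps. Appendix~\ref{app:comparison} compares our bounds with those of \cite{FS26}.

\section{Preliminaries}
We write $\varphi$ and $\Phibar$ for the density and the upper tail of $\Nrm(0,1)$, $x_+\coloneqq\max\{x,0\}$, and $\E[X;A]$ for the expectation of $X$ times the indicator of $A$. For $\beta\in(0,1)$ we let $z_\beta\coloneqq\sqrt{2\ln(1/\beta)}$, so that $\Phibar(z_\beta)\le\beta$.

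\subsection{Privacy losses and dominating pairs}\label{sec:pairs}
For $P\ll Q$, the \emph{privacy loss} $L_{P,Q}$ is the random variable $\ln\frac{dP}{dQ}(\omega)$ with $\omega\sim P$. It determines the \emph{privacy profile} $\eps\mapsto\E(1-e^{\eps-L_{P,Q}})_+$ and the R\'enyi divergences $D_{1+s}(P\|Q)=\frac1s\ln\E e^{sL_{P,Q}}$. The loss $L_{P^t,Q^t}$ is a sum of $t$ independent copies of $L_{P,Q}$.

A pair \emph{dominates} an algorithm if its profile bounds that of the outputs on a dataset with and without any one element (the remove direction). The reversed pair then does the same for the add direction. DP-SGD is the $t$-step adaptive composition of Gaussian mechanisms with sensitivity $1$ and noise scale $\sigma$, each Poisson subsampled at rate $\lambda$. It is dominated by $(P_\lambda^t,Q^t)$, where $P=\Nrm(1,\sigma^2)$, $Q=\Nrm(0,\sigma^2)$ and $P_\lambda=(1-\lambda)Q+\lambda P$ \cite[Theorems~10 and~11]{ZDW22}.

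\subsection{Concentration and the optimal loss shift}\label{sec:conc}
\begin{definition}[Gaussian concentration {\cite[Definition~2.8]{FS26}}]
Let $G\sim\Nrm(\mu,V)$. A random variable $X$ is \emph{$(\alpha,\beta)$-approximately $(\mu,V)$-Gaussian-concentrated} if
\[
 \Prb(G>x+\alpha)-\beta\le\Prb(X>x)\le\Prb(G>x-\alpha)+\beta\qquad\text{for all }x\in\reals .
\]
\end{definition}
Given $(P,Q)$, $t$, $\mu$ and $V>0$, the \emph{optimal loss shift} $\opt(\beta)$ is the smallest $\alpha\ge0$ for which this holds with $X=L_{P^t,Q^t}$. The minimum exists because $\Phibar$ is continuous, and it is nonincreasing in $\beta$.

Let $g_V$ be the profile of the privacy loss $\Nrm(V/2,V)$, which defines $\sqrt V$-Gaussian differential privacy (GDP) \cite{DRS22}. An algorithm is \emph{$(\alpha,\beta)$-shifted $\sqrt V$-GDP} if its profiles in both directions are at most $g_V(\eps-\alpha)+\beta$ for all $\eps$. By \cite[Lemma~2.10]{FS26}, this is the case if the losses of a dominating pair and of its reverse are both $(\alpha,\beta)$-approximately $(V/2,V)$-Gaussian-concentrated.

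\section{The optimal loss shift of a composition}\label{sec:main}
Fix $P\ll Q$, a number of steps $t$, and any $\mu\in\reals$ and $V>0$. These need not be the moments of the total loss, which may not exist. Let $Y\coloneqq(L_{P,Q}-\mu/t)/\sqrt V$ be the standardized loss of one step. The results of this section are proved in Appendix~\ref{app:main}. They hold for a sum of $t$ independent copies of any real random variable.

\subsection{Warm-up: two obstructions}
Two observations motivate our formula. First, suppose that the total loss could be coupled with $G\sim\Nrm(\mu,V)$ so that they always differ by at most $\alpha$. Their moment generating functions would then agree up to a factor $e^{\alpha|s|}$, that is,
\[
 \bigl|D_{1+s}(P^t\|Q^t)-\mu-Vs/2\bigr|\le\alpha .
\]
The orders that correspond to Gaussian tails above the level $\beta$ are $|s|\le z_\beta/\sqrt V$.

Second, R\'enyi divergences overstate the effect of a large loss. If one step has $Y=y>0$, the other steps must contribute $z-y$ for the sum to reach $z$. On the exponential scale this raises a Gaussian tail by the factor
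\[
 w_z(y)\coloneqq\exp\left(\frac{z^2-(z-|y|)_+^2}{2}\right),
\]
whereas the moment generating function charges $e^{zy}$. For $z\ge1$ the two weights are within a factor $\sqrt e$ when $y\le1$, and they separate as $y$ grows. We therefore use the R\'enyi curve for $|Y|\le1$ and the weight $w_z$ for $|Y|>1$.

\subsection{Matching upper and lower bounds}
\begin{definition}[Gaussian defect]\label{def:psi}
Let $L'$ be $L_{P,Q}$ conditioned on $|Y|\le1$, and let $R(s)\coloneqq\frac ts\ln\E e^{sL'}$. The \emph{Gaussian defect} at level $\beta$ is
\[
 \Psi(\beta)\coloneqq\sup_{0<|s|\le z_\beta/\sqrt V}\left|R(s)-\mu-\frac{Vs}2\right|+t\sqrt V\;\E\bigl[w_{z_\beta}(Y);\,|Y|>1\bigr],
\]
and the \emph{step scale} is $\rho\coloneqq\frac tV\,\E|L'-\E L'|^3$. If $\Prb(|Y|\le1)=0$, we set $\Psi(\beta)\coloneqq\infty$.
\end{definition}
The cutoff does not depend on $\beta$, and $R(s)=D_{1+s}(P^t\|Q^t)$ when it is never exceeded.

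\begin{theorem}[Optimal loss shift]\label{thm:main}
For every $\eta\in(0,1]$ there is a constant $C>0$, depending only on $\eta$, with the following property. Let $P\ll Q$, $t\in\mathbb N$, $\mu\in\reals$, $V>0$ and $C\le\ln(1/\beta)\le t/C$.
\begin{enumerate}
 \item (Upper bound) If $\Psi(\beta^{1+\eta})\le\sqrt{V\ln(1/\beta)}/C$, then
 \[ \opt(\beta)\le(1+\eta)\,\Psi(\beta^{1+\eta})+C\rho . \]
 \item (Lower bound) If $\opt(\beta^{1+\eta})\le\sqrt{V\ln(1/\beta)}/C$, then
 \[ \Psi(\beta)\le(1+\eta)\,\opt(\beta^{1+\eta})+\sqrt V\left(\frac1t+\beta^{1/C}\right). \]
\end{enumerate}
\end{theorem}
The upper bound extends to non-identical steps, with a smallness condition on each step in place of $\ln(1/\beta)\le t/C$ (Proposition~\ref{prop:upper}). We prove the lower bound only for identical steps, and we do not compute $C$. The lower bound concerns the distribution of the privacy loss of the pair. An algorithm that the pair dominates may be shifted GDP with a smaller shift.

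\subsection{Bounded privacy losses}
For bounded losses a Taylor expansion of $R$ evaluates the defect.
\begin{corollary}[Optimal shift for bounded losses]\label{cor:bounded}
For every $\eta\in(0,1]$ there are $C_1,C_2>0$ with the following property. Let $\mu$, $V>0$ and $\kappa_3$ be the mean, the variance and the third central moment of $L_{P^t,Q^t}$. Assume that $|L_{P,Q}-\mu/t|\le\Delta$ almost surely, $\ln(1/\beta)\ge C_2$ and $\Delta\le\sqrt{V/\ln(1/\beta)}/C_2$. Put
\[
 A\coloneqq\frac{|\kappa_3|}{3V}\ln(1/\beta)\qquad\text{and}\qquad B\coloneqq C_1\left(\Delta+\frac{\Delta^2\ln^{3/2}(1/\beta)}{\sqrt V}\right).
\]
Then $(1-\eta)A-B-\sqrt V\beta^{1/C_1}\le\opt(\beta)\le(1+\eta)A+B\le(1/3+\eta)\,\Delta\ln(1/\beta)$.
\end{corollary}
The constant $1/3$ is the best possible. For a loss with two values, one of which has small probability, $|\kappa_3|/V$ is arbitrarily close to $\Delta$, and the error terms are $o(A)$ when $t\to\infty$ and $\ln(1/\beta)=\ln^2(t)$.

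To recover \cite[Theorem~3.3]{FS26} up to its constant, apply the corollary to the truncated losses of that theorem, with $\eta=1$ and tail shift $\beta_0=\min\{\beta/2,e^{-C_2}\}$. If $\Delta$ is too large for the corollary, then $\sqrt{V\ln(1/\beta_0)}=O(\Delta\ln(2/\beta))$. In that case Bernstein's inequality and the Gaussian tail bound already place both variables within $O(\Delta\ln(2/\beta))$ of their mean, except with probability $\beta_0$.

\para{The additive terms.}
Neither part of Theorem~\ref{thm:main} holds without an additive term. For the first, take randomized response with loss $\pm t^{-1/2}$, its true mean and variance, and $\beta=1/t$. Then $V=1-o(1)$ and $\kappa_3=O(1/t)$, so $\Psi(\beta^2)=O(\ln^{3/2}(t)/t)$ by \eqref{eq:psi-bounded} below. However, the distribution function of the total loss is constant on an interval of length $2/\sqrt t$ that contains $\mu$. This forces $\opt(\beta)\ge t^{-1/2}-O(\beta)=(1-o(1))\rho$. For the second part, note that $\opt(\beta)=0$ once $\beta$ exceeds the Berry--Esseen error, while the defect of a skewed loss is positive.

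\section{Application: the subsampled Gaussian mechanism}\label{sec:sgd}
We now take $(P_\lambda,Q)$ to be the pair of Section~\ref{sec:pairs} that dominates one step of DP-SGD. Its loss is unbounded, and both terms of the defect matter. The first gives the size of the shift, and the second determines where the approximation ends.

\begin{corollary}[Optimal shift for DP-SGD]\label{cor:sgd}
Fix $\sigma>0$ and let $t\to\infty$, $0<\lambda=O(1/\sqrt t)$ and $\beta\to0$. Put $\chi\coloneqq e^{1/\sigma^2}-1$, $W\coloneqq t\lambda^2\chi$ and
\[
 p_*\coloneqq\frac{\sigma^2\ln^2(t)}{8}\left(\sigma\sqrt W+\sqrt{1+\sigma^2W}\right)^2 .
\]
Let $\opt$ be the optimal loss shift of either $(P_\lambda^t,Q^t)$ or $(Q^t,P_\lambda^t)$ for $(\mu,V)=(W/2,W)$.
\begin{enumerate}
 \item If $\limsup\ln(1/\beta)/p_*<1$, then
 \[ \opt(\beta)\le(1+o(1))\,\frac{\lambda\chi(\chi+3)}{3}\,\ln(1/\beta), \]
 with equality if $\ln(1/\beta)=\omega(\ln(t))$. In particular, DP-SGD is $(\alpha,\beta)$-shifted $\sqrt W$-GDP with $\alpha$ given by the right-hand side.
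 \item If $\liminf\ln(1/\beta)/p_*>1$, then $\opt(\beta)=\Omega(\sqrt W\ln(t))$.
\end{enumerate}
\end{corollary}
As $\ln(1/\beta)$ crosses $p_*$, the optimal shift grows by a factor $\Omega(\sqrt t/\ln(t))$ and reaches the order of the range of the Gaussian. For $\lambda=1/t$ we have $p_*=(1+o(1))\sigma^2\ln^2(t)/8$. This is the value in the sufficient condition of \cite[Corollary~4.9]{FS26}, which is therefore sharp for concentration around this Gaussian. When $W$ is a positive constant, the approximation holds on a strictly longer range.

\subsection*{AI Usage}
The results, the proofs and the text of this paper were produced by an AI system.

\appendix
\section{Comparison with existing approaches}\label{app:comparison}
Table~\ref{tab:comparison} lists the loss shifts side by side. For DP-SGD with $\ln(1/\beta)=\zeta\sigma^2\ln^2(t)/8$ and a fixed $\zeta\in(0,1)$, the shift of \cite[Corollary~4.8]{FS26} exceeds the optimal one by a factor of at least $t^{\sqrt\zeta/2-o(1)}$.

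For $\zeta>1$, no choice of truncation brings \cite[Theorem~3.3]{FS26} below the range of the Gaussian. Indeed, \eqref{eq:sgd-tail} below gives $t\,\Prb(|Y|>2)>\beta$ for large $t$. Every admissible truncation therefore keeps outcomes with $|Y|>2$ as well as outcomes with $|Y|\le1$. Hence $\Delta\ge\sqrt W/2$, and the resulting shift is $\Omega(\sqrt W\ln(1/\beta))$. For constant $W$, our shift is smaller than this by a factor of order $\sqrt t$ up to the threshold $p_*$.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Shift in \cite{FS26} & Leading term here & Both bounds \\
\midrule
Any pair & $C\Delta\ln(2/\beta)$ after truncation & $\Psi$ & Theorem~\ref{thm:main}\\[2pt]
Bounded loss & $C\Delta\ln(2/\beta)$ & $|\kappa_3|\ln(1/\beta)/(3V)$ & Corollary~\ref{cor:bounded}\\[2pt]
DP-SGD & $\Theta\bigl(\lambda e^{\sqrt{2\ln(t/\beta)}/\sigma}\ln(1/\beta)\bigr)$ & $\lambda\chi(\chi+3)\ln(1/\beta)/3$ & Corollary~\ref{cor:sgd}\\
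\bottomrule
\end{tabular}
\caption{Loss shifts at tail shift $\beta$, under the conditions of the statements in the last column.}
\label{tab:comparison}
\end{table}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}
We work in standardized units. Let $Y_1,\dots,Y_t$ be independent real random variables with sum $S$. Let $Y_i'$ be independent and distributed as $Y_i$ conditioned on $|Y_i|\le1$, and let $S'$ be their sum. Define
\begin{gather*}
 \Lambda(s)\coloneqq\ln\E e^{sS'},\qquad a(z)\coloneqq\sup_{0<|s|\le z}\left|\frac{\Lambda(s)}s-\frac s2\right|,\qquad J(z)\coloneqq\sum_i\E[w_z(Y_i);|Y_i|>1],\\
 \psi(z)\coloneqq a(z)+J(z),\qquad \Gamma\coloneqq\sum_i\E|Y_i'-\E Y_i'|^3 .
\end{gather*}
For copies of $Y$ we have $\Psi(\beta)=\sqrt V\psi(z_\beta)$ and $\rho=\sqrt V\,\Gamma$. We call $S$ \emph{$(\alpha,\beta)$-standard} if it is $(\alpha,\beta)$-approximately $(0,1)$-Gaussian-concentrated. By the continuity of $\Phibar$, this property is unchanged if $\Prb(S>x)$ is replaced by $\Prb(S\ge x)$, and hence also if $S$ is replaced by $-S$.

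Since $\ln w_z(y)=\int_0^z\min\{u,|y|\}\,du$, the weight is nondecreasing in $z$ and in $|y|$, and it satisfies $1\le w_z(y)\le e^{z|y|}$ and $w_z(y+y')\le w_z(y)w_z(y')$. For $0<b\le x\le Z$ we also have
\begin{gather}
 w_x(y)\le e^{-b(Z-x)}w_Z(y)\qquad\text{whenever }|y|\ge b,\label{eq:w-gain}\\
 \E[w_x(Y);|Y|>b]\le(1+x^2)\sup_{b\le y\le x}w_x(y)\,\Prb(|Y|>y).\label{eq:w-parts}
\end{gather}
The second inequality is integration by parts, using that $w_x'\le xw_x$ on $(0,x)$ and that $w_x$ is constant beyond $x$.

We use two classical inequalities for independent $X_i$. The Berry--Esseen inequality \cite{She10} bounds the Kolmogorov distance between their standardized sum and $\Nrm(0,1)$ by $\sum_i\E|X_i-\E X_i|^3/(\sum_i\Var X_i)^{3/2}$. L\'evy's inequality \cite[Proposition~2.3]{LT91} states that $\Prb(\max_i|X_i|>u)\le2\,\Prb(|\sum_iX_i|>u)$ if the $X_i$ are symmetric.

\subsection{Moments and tilting}
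Let $h(x)\coloneqq2\cosh x-2-x^2$. Its power series gives $h(x)\ge x^4/12$ and $h(x/2)\le h(x)/16$. As $h'\ge h$ on $[0,\infty)$ and $h(1)>e/40$, we also have $h(x)\ge e^{|x|}/40$ for $|x|\ge1$.

\begin{lemma}[A straight R\'enyi curve bounds the higher moments]\label{lem:moments}
Let $X_1,\dots,X_t$ be bounded and centered, with variances $v_i$, and put $v\coloneqq\sum_iv_i$ and $K(s)\coloneqq\sum_i\ln(\E e^{sX_i}\,\E e^{-sX_i})$. Let $Z>0$, $0\le a\le Z$ and $\bar u\le1/4$. Assume that $|K(s)-s^2|\le2as$ for $s\in\{Z/2,Z\}$ and that $u_i\coloneqq2\E\cosh(ZX_i)-2\le\bar u$ for all $i$. Then $H\coloneqq\sum_i\E h(ZX_i)$ and $v$ satisfy
\[
 H\le8aZ+3\bar uZ^2,\qquad|v-1|\le\frac{6a}Z+2\bar u,\qquad H\le12aZ+2Z^4\sum_iv_i^2 .
\]
\end{lemma}
\begin{proof}
For $x,y\ge1$ and $u=x+y-2$ we have $u-u^2/2\le\ln(1+u)\le\ln(xy)\le u$. Apply this to $x,y=\E e^{\pm sX_i}$, for which $u=s^2v_i+\E h(sX_i)$. Let $D\coloneqq\frac12\sum_iu_i^2$. The lower estimate at $s=Z$ and the upper estimate at $s=Z/2$ give
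\begin{equation}\label{eq:two-scales}
 vZ^2+H\le Z^2+2aZ+D\qquad\text{and}\qquad vZ^2+H/4\ge Z^2-4aZ .
\end{equation}
Subtracting, we get $\frac34H\le6aZ+D$. Moreover $D\le\frac{\bar u}2(vZ^2+H)\le\frac{\bar u}2(3Z^2+D)$, so $D\le2\bar uZ^2$. This proves the first claim, and the second then follows from \eqref{eq:two-scales}. For the third, use instead that $D\le Z^4\sum_iv_i^2+\sum_i(\E h(ZX_i))^2\le Z^4\sum_iv_i^2+H/4$.
\end{proof}

For a bounded random variable $U$, the \emph{tilted measure} $\Prb_s$ has density $e^{sU}/\E e^{sU}$. If $U$ is a sum of independent terms, they remain independent under $\Prb_s$.

\begin{lemma}[Tilting]\label{lem:tilt}
Let $U=\sum_iX_i$ with $X_i$ independent and bounded, let $F(u)\coloneqq\ln\E e^{uU}$, and let $s\ge0$. Assume that $1/2\le F''(u)\le2$ and $\sum_i\E_u|X_i-\E_uX_i|^3\le\bar\Gamma$ for all $u\in[0,s]$. Put $x\coloneqq F'(s)$ and $\xi\coloneqq\sqrt{2(sx-F(s))}$. Then $|\Prb(U>x)-\Phibar(\xi)|\le7\bar\Gamma e^{-\xi^2/2}$, and the same holds for $\Prb(U\ge x)$.
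\end{lemma}
\begin{proof}
For $s=0$ this is the Berry--Esseen inequality, so let $s>0$. Put $\varsigma\coloneqq\sqrt{F''(s)}$ and $m(u)\coloneqq\int_0^\infty e^{-uy}\varphi(y)\,dy=e^{u^2/2}\Phibar(u)$. We have
\[
 \Prb(U>x)=e^{-\xi^2/2}\,\E_s\bigl[e^{-s(U-x)};U>x\bigr].
\]
The function under the expectation is a mixture of indicators of intervals. By the Berry--Esseen inequality under $\Prb_s$, the expectation is therefore within $2\bar\Gamma/\varsigma^3\le6\bar\Gamma$ of $m(s\varsigma)$. The same is true with $U\ge x$.

Next, $\xi^2=2\int_0^suF''(u)\,du=s^2F''(u_0)$ for some $u_0\in[0,s]$. Since $|F'''|\le\bar\Gamma$ on $[0,s]$, we get $|\xi-s\varsigma|\le s^2\bar\Gamma/\sqrt2$. Both $\xi$ and $s\varsigma$ are at least $s/\sqrt2$, and $|m'(u)|\le\varphi(0)/u^2$. Thus $|m(\xi)-m(s\varsigma)|\le\sqrt2\,\varphi(0)\bar\Gamma\le\bar\Gamma$. Finally, $e^{-\xi^2/2}m(\xi)=\Phibar(\xi)$.
\end{proof}

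\para{Conventions.}
The next two propositions have a parameter $\gamma\in(0,1]$ and a small constant $c=c(\gamma)$. In their proofs, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\gamma$, and not on $c$. The symbol $o(1)$ stands for a quantity bounded in absolute value by a function of $(\gamma,c)$ that tends to $0$ as $c\to0$. All estimates are thus uniform in the remaining variables, and they are asserted for sufficiently small $c$.

\subsection{The upper bound}
\begin{proposition}[Upper bound for independent steps]\label{prop:upper}
For every $\gamma\in(0,1]$ there are $c,C>0$ with the following property. Let $z\ge1/c$ and $Z\coloneqq(1+\gamma)z$. If $\psi(Z)\le cz$ and $\E\cosh(ZY_i')\le1+c$ for all $i$, then $S$ is $\bigl((1+\gamma)\psi(Z)+C\Gamma,\,e^{-z^2/2}\bigr)$-standard.
\end{proposition}
\begin{proof}
The assumptions are unchanged if every $Y_i$ is negated. Put $a\coloneqq a(Z)=o(z)$, $z_1\coloneqq(1+\gamma/2)z$ and $X_i\coloneqq Y_i'-\E Y_i'$.

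\medskip\noindent\textbf{Tilted moments.}
Jensen's inequality gives $\cosh(Z\,\E Y_i')\le1+c$. Hence $Z\,\E Y_i'=o(1)$ and $\E\cosh(ZX_i)=1+o(1)$. Since $K(s)=\Lambda(s)+\Lambda(-s)$, Lemma~\ref{lem:moments} applies with $\bar u=o(1)$. It gives $v=1+o(1)$ and $H=o(z^2)$. It also gives $H\le12aZ+Z^3\Gamma$, because $Z\sqrt{v_i}\le1/2$ and $v_i^{3/2}\le\E|X_i|^3$. By the Cauchy--Schwarz inequality, $\Gamma\le\sqrt{12vH}/Z^2=o(1/z)$.

Separating the cases $Z|x|\le1$ and $Z|x|>1$, we find that $|x|^3e^{z_1|x|}\le e|x|^3+O(z^{-3})\,h(Zx)$ for all $x$. Therefore
\begin{equation}\label{eq:gamma1}
 \Gamma_1\coloneqq\sum_i\E|X_i|^3e^{z_1|X_i|}=O(\Gamma+a/z^2)=o(1/z).
\end{equation}
For $|u|\le z_1$ we have $\sum_i\E_u|X_i-\E_uX_i|^3\le8\Gamma_1$, since $\E e^{uX_i}\ge1$. Thus $|\Lambda'''|\le8\Gamma_1$ and $\Lambda''=1+o(1)$ on $[-z_1,z_1]$. Letting $s\to0$ in the definition of $a$ gives $|\Lambda'(0)|\le a$.

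\medskip\noindent\textbf{The truncated sum.}
Let $\alpha_1\coloneqq a+300\Gamma_1$. We claim that
\begin{equation}\label{eq:trunc}
 \Phibar(x+\alpha_1)\le\Prb(S'>x)\le\Phibar(x-\alpha_1)\qquad\text{for }|x|\le(1+\gamma/4)z .
\end{equation}
By the previous paragraph, $x=\Lambda'(s)$ for some $|s|\le z_1$. Suppose first that $s\ge0$, so that $x\ge-a$. Define $\xi\ge0$ by $\xi^2/2=sx-\Lambda(s)=\sup_u(ux-\Lambda(u))$. Then $\xi^2/2\le s(x+a)-s^2/2\le(x+a)^2/2$. The choice $u=(x-a)_+\le Z$ gives $\xi^2/2\ge(x-a)_+^2/2$. Hence $|\xi-x|\le a$.

By Lemma~\ref{lem:tilt}, $\Prb(S'>x)$ and $\Prb(S'\ge x)$ are within $56\Gamma_1e^{-\xi^2/2}$ of $\Phibar(\xi)$. As $\Gamma_1(1+\xi)=o(1)$, we have $\varphi\ge0.3\,e^{-\xi^2/2}$ within distance $300\Gamma_1$ of $\xi$. Both probabilities thus lie between $\Phibar(\xi+300\Gamma_1)$ and $\Phibar(\xi-300\Gamma_1)$, which gives \eqref{eq:trunc}. For $s<0$, apply the same argument to $\Prb(-S'\ge-x)$.

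\medskip\noindent\textbf{Large losses.}
Let $I\coloneqq\{i:|Y_i|>1\}$ and $j\coloneqq J(z)$. Then $\Prb(I\ne\emptyset)\le j$, and $j\le e^{-\gamma z}J(Z)=o(1/z)$ by \eqref{eq:w-gain}. Fix $x\in[0,z]$ and a nonempty set $A$ of steps. Condition on $I=A$ and on $(Y_i)_{i\in A}$, and put $y\coloneqq\sum_{i\in A}|Y_i|$. The sum of the other steps is distributed as $\sum_{i\notin A}Y_i'$. For $s\in[0,z]$ its log moment generating function is at most $s^2/2+as+|A|$, because $\ln\E e^{sY_i'}\ge s\,\E Y_i'\ge-1$ for each omitted step. By the Chernoff bound with $s=(x-y)_+$, the conditional probability of $S>x+a$ is at most
\[
 e^{|A|-(x-y)_+^2/2}=e^{|A|-x^2/2}\,w_x(y)\le e^{-x^2/2}\prod_{i\in A}e\,w_z(Y_i).
\]
Taking expectations and summing over $A$, we obtain
\[
 \Prb(S>x+a,\,I\ne\emptyset)\le e^{-x^2/2}(e^{ej}-1)\le3je^{-x^2/2}.
\]

\medskip\noindent\textbf{Combining the two parts.}
Let $\alpha\coloneqq\alpha_1+10j=o(z)$. Given $I=\emptyset$, the sum $S$ is distributed as $S'$. Also, $\varphi\ge0.3\,e^{-x^2/2}$ within distance $10j$ of $x$. By \eqref{eq:trunc}, for $x\in[0,z]$,
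\begin{align*}
 \Prb(S>x+\alpha)&\le\Phibar(x+10j)+3je^{-x^2/2}\le\Phibar(x),\\
 \Prb(S>x-\alpha)&\ge(1-j)\Phibar(x-10j)\ge(1-j)(1+3j)\Phibar(x)\ge\Phibar(x).
\end{align*}
Together with the same bounds for $-S$, this gives $\Prb(S>x+\alpha)\le\Phibar(x)\le\Prb(S\ge x-\alpha)$ for $|x|\le z$. By monotonicity, both inequalities hold for all $x$ with the additive error $\Phibar(z)\le e^{-z^2/2}$. Thus $S$ is $(\alpha,e^{-z^2/2})$-standard. By \eqref{eq:gamma1},
\[
 \alpha\le\bigl(1+O(z^{-2})\bigr)a+10e^{-\gamma z}J(Z)+O(\Gamma)\le(1+\gamma)\psi(Z)+O(\Gamma).\qedhere
\]
\end{proof}

\subsection{The lower bound}
\begin{proposition}[Lower bound for identical steps]\label{prop:lower}
For every $\gamma\in(0,1]$ there is $c>0$ with the following property. Let $Y_1,\dots,Y_t$ be independent copies of $Y$, let $z\ge1/c$ and $t\ge z^2/c$, and put $Z\coloneqq(1+\gamma)z$. If $S$ is $(\alpha,e^{-Z^2/2})$-standard for some $0\le\alpha\le cz$, then $\psi(z)\le(1+\gamma)\alpha+1/t+e^{-cz^2}$.
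\end{proposition}
\begin{proof}
Every estimate below also holds with $-Y$ in place of $Y$. Put
\[
 d\coloneqq\gamma z/5,\qquad z_n\coloneqq z+nd\quad(1\le n\le5),\qquad b\coloneqq d^2/(10z),\qquad\tau\coloneqq\alpha+\sqrt z .
\]
Thus $z_5=Z\le2z$, both $d$ and $b$ are of order $z$, and $\tau=o(z)$. For $x\ge0$ we have $\varphi(x+1)\le\Phibar(x)\le e^{-x^2/2}$. The assumption therefore gives $\Prb(|S|>\tau)=o(1)$ and
\begin{equation}\label{eq:tails}
 \Prb(S\ge x)\le e^{-x_+^2/2+o(z^2)}\ \ (x\le Z),\qquad \Prb(S>x)\ge e^{-x_+^2/2-o(z^2)}\ \ (x\le Z-b/2).
\end{equation}
We first control the R\'enyi curve with the cutoff $b$, and lower the cutoff to $1$ at the end.

\medskip\noindent\textbf{Removing one step.}
Let $Y_i^*$ be an independent copy of the sequence $Y_i$. L\'evy's inequality gives $\Prb(\max_i|Y_i-Y_i^*|>2\tau)\le4\,\Prb(|S|>\tau)=o(1)$, and so $t\,\Prb(|Y_1-Y_1^*|>2\tau)=o(1)$. By Fubini's theorem, $t\,\Prb(|Y-y_0|>2\tau)=o(1)$ for some $y_0\in\reals$. If $|y_0|>3\tau$, then with probability $1-o(1)$ all $Y_i$ would have the same sign and exceed $\tau$ in absolute value, which contradicts $\Prb(|S|>\tau)=o(1)$. Hence the number $N$ of steps with $|Y_i|>5\tau$ has mean $o(1)$.

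Let $k\coloneqq\lceil z^2\rceil$. Then $\E[N;N>k]\le(k+1)\,\E\binom N{k+1}\le1/k!\le e^{-10z^2}$. Since the steps are exchangeable, for every $x$,
\begin{equation}\label{eq:exch}
 t\,\Prb(|Y_1|>5\tau,\,S>x)=\E[N;S>x]\le k\,\Prb(S>x)+e^{-10z^2}.
\end{equation}
As $k/t=o(1)$, this and \eqref{eq:tails} give $\Prb(|Y_1|\le5\tau,\,S>x)\ge\frac12\Prb(S>x)$ for $x\le Z-b/2$. For $T\coloneqq S-Y_1$ and $x\le Z-b$ it follows that $\Prb(T>x)\ge\frac12\Prb(S>x+5\tau)$. By independence, $\Prb(T\ge x)\le2\,\Prb(S\ge x-5\tau)$ for all $x$. Therefore
\begin{equation}\label{eq:tailsT}
 \Prb(T\ge x)\le e^{-x_+^2/2+o(z^2)}\ \ (x\le Z),\qquad \Prb(T>x)\ge e^{-x_+^2/2-o(z^2)}\ \ (x\le Z-b).
\end{equation}

\medskip\noindent\textbf{Large losses are rare.}
Let $y\ge b$, so that $y>5\tau$. By \eqref{eq:exch} at $x=Z$,
\[
 t\,\Prb(Y>y)\,\Prb(T>Z-y)\le e^{-Z^2/2+o(z^2)} .
\]
With \eqref{eq:tailsT} and the same bound for $-Y$, this gives $t\,\Prb(|Y|>y)\le e^{o(z^2)}/w_Z(y)$. By \eqref{eq:w-gain} and \eqref{eq:w-parts},
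\begin{equation}\label{eq:Jb}
 J_b\coloneqq t\,\E[w_{z_2}(Y);|Y|>b]\le e^{-3bd+o(z^2)}=e^{-\Omega(z^2)}.
\end{equation}

Let $\hat Y$ be $Y$ conditioned on $|Y|\le b$, let $\hat S$ be a sum of $t$ independent copies of $\hat Y$, and put $\hat\Lambda(s)\coloneqq\ln\E e^{s\hat S}$. Let $\mathcal B$ be the event that some $|Y_i|$ exceeds $b$, so that $\Prb(\mathcal B)\le J_b$. For every Borel set $A$,
\[
 \Prb(\hat S\in A)\le2\,\Prb(S\in A),\qquad\Prb(S\in A)-\Prb(\hat S\in A)=\Prb(S\in A,\mathcal B)-\Prb(\mathcal B)\,\Prb(\hat S\in A).
\]
For $x\in[0,z_2]$, a union bound and \eqref{eq:tailsT} give
\[
 \Prb(S\ge x,\mathcal B)\le t\,\Prb(|Y_1|>b,\,T\ge x-|Y_1|)\le e^{-x^2/2+o(z^2)}J_b .
\]
Using these bounds for $S$ and for $-S$, we conclude that
\begin{equation}\label{eq:close}
 |\Prb(\hat S>x)-\Prb(S>x)|\le e^{-x^2/2-\Omega(z^2)}\qquad\text{for }|x|\le z_2 .
\end{equation}
In particular, by \eqref{eq:tails},
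\begin{equation}\label{eq:mgf-low}
 \hat\Lambda(s)\ge s^2+\ln\Prb(\hat S>s)\ge s^2/2-o(z^2)\qquad\text{for }s\in[0,z_2].
\end{equation}

\medskip\noindent\textbf{The tails beyond $Z$.}
The assumption says nothing about how fast these tails decay. We show that nevertheless
\begin{equation}\label{eq:mgf-up}
 \hat\Lambda(\pm z_2)\le z_2^2/2+o(z^2).
\end{equation}
Let $D$ be the difference of two independent copies of $\hat S$. It is a sum of independent centered terms bounded by $2b$, so $\E D^4\le3(\E D^2)^2+4b^2\E D^2\le3(\E D^2+b^2)^2$. Since $\Prb(|D|>2\tau)=o(1)$, the Cauchy--Schwarz inequality gives $\E D^2\le4\tau^2+o(1)(\E D^2+b^2)$. Thus $\Var\hat S=o(z^2)$. As $\Prb(|\hat S|>\tau)=o(1)$, Chebyshev's inequality then gives $\hat\Lambda'(0)=\E\hat S=o(z)$.

Let $s\in[0,z_2]$ and $X\coloneqq\hat Y-\E\hat Y$. Since $X\le2b$ and $X(e^{sX}-1)\ge0$, we have $X^2e^{sX}\le X^2+2bX(e^{sX}-1)$. Using $\E e^{sX}\ge1$, we get
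\[
 \hat\Lambda''(s)\le\frac{t\,\E X^2e^{sX}}{\E e^{sX}}\le\Var\hat S+2b\bigl(\hat\Lambda'(s)-\hat\Lambda'(0)\bigr).
\]
If $\hat\Lambda'(s)\le z_4$, the right-hand side is at most $5bz=d^2/2$. By Chebyshev's inequality under the measure tilted by $\hat S$,
\begin{equation}\label{eq:cheb}
 \Prb_s\bigl(|\hat S-\hat\Lambda'(s)|\le d\bigr)\ge1/2\qquad\text{whenever }\hat\Lambda'(s)\le z_4 .
\end{equation}
On the other hand, \eqref{eq:tails} gives
\begin{equation}\label{eq:unit}
 \E\bigl[e^{s\hat S};\,x\le\hat S\le x+1\bigr]\le e^{s^2/2-(x-s)^2/2+o(z^2)}\qquad\text{for }x\in[0,Z].
\end{equation}
Summing over $O(z)$ intervals and using \eqref{eq:mgf-low}, we get $\Prb_s(z_3\le\hat S\le z_5)\le e^{-d^2/2+o(z^2)}<1/2$. By \eqref{eq:cheb}, the continuous function $\hat\Lambda'$ therefore never equals $z_4$ on $[0,z_2]$. It starts below $z_4$, so $\hat\Lambda'(z_2)<z_4$. Now \eqref{eq:cheb} gives $\Prb_{z_2}(\hat S\le Z)\ge1/2$, that is, $e^{\hat\Lambda(z_2)}\le2\,\E[e^{z_2\hat S};\hat S\le Z]$. The negative values of $\hat S$ contribute at most $1$ to this expectation, and \eqref{eq:unit} bounds the rest. This and the same argument for $-Y$ prove \eqref{eq:mgf-up}.

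\medskip\noindent\textbf{The R\'enyi curve with the cutoff $b$.}
Let $f(x)$ be the distance from $\Prb(\hat S>x)$ to the interval $[\Phibar(x+\alpha),\Phibar(x-\alpha)]$. For $|x|\le z_2$, the assumption and \eqref{eq:close} give $f(x)\le e^{-x^2/2-\Omega(z^2)}$. For $|x|>z_2$, the Chernoff bound and \eqref{eq:mgf-up} give
\[
 f(x)\le|\Prb(\hat S>x)-\Phibar(x)|\le e^{z_2^2/2-z_2|x|+o(z^2)}.
\]
For $0<s\le z_1$ we have $sz_2-z_2^2/2\le s^2/2-d^2/2$, and hence $\int e^{sx}f(x)\,dx\le e^{s^2/2-\Omega(z^2)}$. The identity $\E e^{sU}=s\int e^{sx}\,\Prb(U>x)\,dx$, applied to $\hat S$ and to $\Nrm(\pm\alpha,1)$, yields
\[
 e^{-\alpha s}-se^{-\Omega(z^2)}\le e^{\hat\Lambda(s)-s^2/2}\le e^{\alpha s}+se^{-\Omega(z^2)}.
\]
We take logarithms, use that $\alpha s=o(z^2)$, and repeat the argument for $-Y$. This gives
\begin{equation}\label{eq:ahat}
 \hat a\coloneqq\sup_{0<|s|\le z_1}\left|\frac{\hat\Lambda(s)}s-\frac s2\right|\le\alpha+e^{-\Omega(z^2)}.
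\end{equation}

\medskip\noindent\textbf{Lowering the cutoff.}
Put $\hat M(s)\coloneqq\E e^{s\hat Y}=e^{\hat\Lambda(s)/t}$. By \eqref{eq:ahat} and $t\ge z^2/c$, for $|s|\le z_1$ we have $\hat M(s)=1+o(1)$ and $|\hat M(s)-1|\le|s|$. We also have $|\E\hat Y|\le\hat a/t=o(1/z)$. Thus Lemma~\ref{lem:moments} applies to $t$ copies of $X$, with $z_1$ in place of $Z$, $a=\hat a$ and $\bar u=o(1)$. As $\sum_iv_i^2=v^2/t$, it gives $t\,\E h(z_1X)=O(\hat az+z^4/t)$.

When $|\hat Y|>1$ we have $|\hat Y|e^{z|\hat Y|}\le e^{-d}e^{z_1|\hat Y|}=O(e^{-d})\,h(z_1X)$. Therefore
\[
 \Xi\coloneqq t\,\E\bigl[|\hat Y|e^{z|\hat Y|};|\hat Y|>1\bigr]=O(z^4e^{-d})\,(\hat a+1/t).
\]
This is both $o(1)$ and $o(1)(\hat a+1/t)$. By the definitions, $J(z)\le J_b+\Xi$.

Since $b\ge1$, conditioning $\hat Y$ on $|\hat Y|\le1$ gives $Y_1'$. With $q\coloneqq\Prb(|\hat Y|>1)\le\Xi/t$ and $M(s)\coloneqq\E e^{sY_1'}$, we have
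\[
 (1-q)\bigl(M(s)-\hat M(s)\bigr)=q\bigl(\hat M(s)-1\bigr)-\E\bigl[e^{s\hat Y}-1;|\hat Y|>1\bigr].
\]
For $|s|\le z$, each term on the right is at most $|s|\Xi/t=o(1)$ in absolute value. Hence $|\Lambda(s)-\hat\Lambda(s)|\le4|s|\Xi$, and so $a(z)\le\hat a+4\Xi$. By \eqref{eq:Jb} and \eqref{eq:ahat},
\[
 \psi(z)\le\hat a+5\Xi+J_b\le(1+o(1))\,\alpha+o(1)/t+e^{-\Omega(z^2)},
\]
which gives the claim for small $c$.
\end{proof}

\subsection{The main theorem and bounded losses}
\begin{proof}[Proof of Theorem~\ref{thm:main} (Optimal loss shift)]
Take $\gamma\coloneqq\sqrt{1+\eta}-1\le\eta$ and $z\coloneqq z_\beta$, so that $Z=z_{\beta^{1+\eta}}$, and let $C$ be large in terms of $\gamma$. In the first part $a(Z)\le Z/2$, and therefore
\[
 \E\cosh(ZY_i')=\tfrac12\bigl(e^{\Lambda(Z)/t}+e^{\Lambda(-Z)/t}\bigr)\le e^{Z^2/t}\le e^{4/C}.
\]
Thus Proposition~\ref{prop:upper} applies. In the second part Proposition~\ref{prop:lower} applies with $\alpha=\opt(\beta^{1+\eta})/\sqrt V$, and $e^{-cz^2}=\beta^{2c}\le\beta^{1/C}$. Multiplying both conclusions by $\sqrt V$ gives the theorem.
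\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded} (Optimal shift for bounded losses)]
Let $C$ be the constant of Theorem~\ref{thm:main} for $\eta'\coloneqq\eta/3$. We choose $C_1$ large in terms of $C$, and then $C_2$ large in terms of $C_1$ and $\eta$. We have $|\kappa_3|\le\Delta V$ and $V\le t\Delta^2$, so $t\ge C_2^2\ln(1/\beta)$. Also $|Y|\le1$ almost surely, so $L'=L_{P,Q}$ and $\rho\le\Delta$.

Let $X\coloneqq L_{P,Q}-\mu/t$ and $|s|\le1/\Delta$. Under the tilt $s$, the fourth cumulant of $X$ is at most $3\,\E_s(X-\E_sX)^4\le12e\Delta^2V/t$ in absolute value. Taylor's theorem gives $|R(s)-\mu-Vs/2-\kappa_3s^2/6|\le2\Delta^2V|s|^3$. Hence, for $\theta\in[1/2,2]$,
\begin{equation}\label{eq:psi-bounded}
 \bigl|\Psi(\beta^\theta)-\theta A\bigr|\le16\,\Delta^2\ln^{3/2}(1/\beta)/\sqrt V .
\end{equation}
In particular $\Psi(\beta^{1+\eta'})\le\Delta\ln(1/\beta)\le\sqrt{V\ln(1/\beta)}/C_2$. The first part of the theorem now gives $\opt(\beta)\le(1+\eta')^2A+B\le(1+\eta)A+B$. The last inequality of the corollary follows from $A\le\frac13\Delta\ln(1/\beta)$ and $B\le(2C_1/C_2)\Delta\ln(1/\beta)$.

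It shows that the second part of the theorem applies with $\beta^{1/(1+\eta')}$ in place of $\beta$. The lower bound follows from \eqref{eq:psi-bounded}, $(1+\eta')^{-2}\ge1-\eta$ and $\sqrt V/t\le\Delta$.
\end{proof}

\section{Proofs for Section~\ref{sec:sgd}}
\begin{proof}[Proof of Corollary~\ref{cor:sgd} (Optimal shift for DP-SGD)]
Here the asymptotic notation refers to $t\to\infty$, and $W=O(1)$. Let $r\coloneqq dP/dQ$ and $x\coloneqq\lambda(r-1)\ge-\lambda$. Under $P$ and under $Q$, the variable $\ln r$ is normal with variance $1/\sigma^2$ and mean $\pm1/(2\sigma^2)$. Thus all moments of $r$ are finite, $\E_Q(r-1)^2=\chi$ and $\E_Q(r-1)^3=\chi^2(\chi+3)$. The loss $L$ of one step is $\ln(1+x)$ under $P_\lambda$ in the remove direction and $-\ln(1+x)$ under $Q$ in the add direction. In both cases $Y=(L-\lambda^2\chi/2)/(\lambda\sqrt{t\chi})$.

\medskip\noindent\textbf{Moments.}
We have $|L|\le2|x|$ and $dP_\lambda/dQ=1+x$. Expanding the logarithm gives $\E L=\lambda^2\chi/2+O(\lambda^3)$, $\E L^2=\lambda^2\chi+O(\lambda^3)$ and $\E L^3=\pm\lambda^3\chi^2(\chi+3)+O(\lambda^4)$, where the sign depends on the direction. With $\nu\coloneqq\sqrt\chi(\chi+3)$ and $\lambda=O(t^{-1/2})$, we get
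\begin{equation}\label{eq:sgd-moments}
 t\,\E Y=O(t^{-1/2}),\qquad t\,\E Y^2=1+O(t^{-1/2}),\qquad t\,\E Y^3=\pm\nu t^{-1/2}+O(1/t).
\end{equation}
Also $t\,\E|Y|^3=O(t^{-1/2})$ and $t\,\E Y^4=O(1/t)$. By the last bound, conditioning on $|Y|\le1$ changes each of these five quantities by $O(1/t)$. In particular $\rho=O(\lambda)$.

\medskip\noindent\textbf{Tails.}
Put $l\coloneqq\frac12\ln(t)$ and $z_*\coloneqq\sqrt{2p_*}=\sigma l\bigl(\sigma\sqrt W+\sqrt{1+\sigma^2W}\bigr)$, which is of order $l$. Expanding both sides verifies the identity
\begin{equation}\label{eq:square}
 I(y)\coloneqq\frac{\sigma^2}2\bigl(l+\sqrt Wy\bigr)^2=z_*y-\frac{y^2}2+\frac12\Bigl(\sigma l-\sqrt{1+\sigma^2W}\,y\Bigr)^2 .
\end{equation}
Let $1/l\le y\le z_*$. Then $\sqrt Wy/\lambda\to\infty$, whereas $\ln(1+x)\ge-2\lambda$. For large $t$ the event $|Y|>y$ is therefore the event $\ln(1+x)>u$, where $u\coloneqq\sqrt Wy\pm\lambda^2\chi/2$. Equivalently, $r>1+(e^u-1)/\lambda$. We have $ue^u/(1+u)\le e^u-1\le ue^u$, $u=O(l)$ and $u/\lambda=(1+o(1))\sqrt{t\chi}\,y$. The threshold for $\ln r$ is thus $l+\sqrt Wy+O(\ln l)$. Since $t=e^{2l}$, the Gaussian tail of $\ln r$ gives
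\begin{equation}\label{eq:sgd-tail}
 t\,\Prb(|Y|>y)=e^{-I(y)+o(l^2)}\qquad\text{uniformly for }1/l\le y\le z_* .
\end{equation}

\medskip\noindent\textbf{Below the threshold.}
Fix $\zeta\in(0,1)$ and let $z\to\infty$ with $z\le(1-\zeta)z_*$. For $0\le y\le z$, \eqref{eq:square} gives $\ln w_z(y)\le(1-\zeta)(z_*y-y^2/2)\le(1-\zeta)I(y)$. As $I(y)\ge\sigma^2l^2/2$, \eqref{eq:w-parts} and \eqref{eq:sgd-tail} yield
\[
 t\,\E[w_z(Y);|Y|>1/l]\le e^{-\zeta\sigma^2l^2/2+o(l^2)}=t^{-\omega(1)} .
\]
Thus $J(z)=t^{-\omega(1)}$. Moreover, $e^{z|y|}=O(1)$ for $|y|\le1/l$ and $e^{z|y|}\le\sqrt e\,w_z(y)$ for $|y|\le1$, so $t\,\E[Y^4e^{z|Y|};|Y|\le1]=O(1/t)$. We expand $e^{sY_1'}$ to third order and use \eqref{eq:sgd-moments}. For $|s|\le z$ this gives
\[
 t\bigl(\E e^{sY_1'}-1\bigr)=\frac{s^2}2\pm\frac{\nu s^3}{6\sqrt t}+O\left(\frac{|s|+s^2}{\sqrt t}\right),
\]
where we used that $z^2=o(\sqrt t)$. The same expansion holds for $\Lambda(s)$, which differs from the left-hand side by $O((s^2+s^4)/t)$. Hence $\psi(z)=(1+o(1))\nu z^2/(6\sqrt t)$. In other words, whenever $\beta\to0$ and $\limsup\ln(1/\beta)/p_*<1$,
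\[
 \Psi(\beta)=(1+o(1))A(\beta),\qquad\text{where}\qquad A(\beta)\coloneqq\frac{\lambda\chi(\chi+3)}3\ln(1/\beta).
\]
Note that $\rho=o(A(\beta))$ and $A(\beta)=o(\sqrt{W\ln(1/\beta)})$. For every sufficiently small fixed $\eta$, the first part of Theorem~\ref{thm:main} gives $\opt(\beta)\le((1+\eta)^2+o(1))A(\beta)$. The second part then applies with $\beta^{1/(1+\eta)}$ in place of $\beta$. If $\ln(1/\beta)=\omega(\ln(t))$, its additive term is $O(\sqrt W/t)=o(\lambda)$, and we get $\opt(\beta)\ge((1+\eta)^{-2}-o(1))A(\beta)$. Since $\eta$ is arbitrary, both bounds of the first claim follow. Shifted GDP follows as explained in Section~\ref{sec:conc}.

\medskip\noindent\textbf{Above the threshold.}
Choose fixed $\zeta,\eta\in(0,1)$ so small that the level $\beta_0$ defined by $z_{\beta_0}=(1+\zeta)z_*$ satisfies $\beta_0^{1+\eta}\ge\beta$ for large $t$. The square in \eqref{eq:square} vanishes at $y_*\coloneqq\sigma l/\sqrt{1+\sigma^2W}$, which is of order $l$ and at most $z_*$. By \eqref{eq:sgd-tail},
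\[
 \frac{\Psi(\beta_0)}{\sqrt W}\ge w_{(1+\zeta)z_*}(y_*)\;t\,\Prb(|Y|>y_*)=e^{\zeta z_*y_*+o(l^2)}=e^{\Omega(l^2)} .
\]
If $\opt(\beta_0^{1+\eta})$ were at most $\sqrt{W\ln(1/\beta_0)}/C$, the second part of Theorem~\ref{thm:main} would bound the left-hand side by $O(l)$. Therefore, for large $t$, we have $\opt(\beta)\ge\opt(\beta_0^{1+\eta})>\sqrt{W\ln(1/\beta_0)}/C=\Omega(\sqrt W\ln(t))$.
\end{proof}

\begin{thebibliography}{BDRS18}\small
\bibitem[ACG+16]{ACG16} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar and L.~Zhang. Deep learning with differential privacy. \emph{CCS}, 2016.
\bibitem[AGA+23]{AGA23} W.~Alghamdi, J.~F. Gomez, S.~Asoodeh, F.~Calmon, O.~Kosut and L.~Sankar. The saddle-point method in differential privacy. \emph{ICML}, 2023.
\bibitem[BDRS18]{BDRS18} M.~Bun, C.~Dwork, G.~N. Rothblum and T.~Steinke. Composable and versatile privacy via truncated CDP. \emph{STOC}, 2018.
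\bibitem[BS16]{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem[DRS22]{DRS22} J.~Dong, A.~Roth and W.~J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem[EL03]{EL03} P.~Eichelsbacher and M.~L\"owe. Moderate deviations for i.i.d.\ random variables. \emph{ESAIM Probab. Stat.} 7, 2003.
\bibitem[FK23]{FK23} X.~Fang and Y.~Koike. From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.} 28, 2023.
\bibitem[FS26]{FS26} V.~Feldman and M.~Shenfeld. Gaussian approximation for composition and subsampling of differentially private algorithms. arXiv:2610.33333, 2026.
\bibitem[HB84]{HB84} P.~Hall and A.~D. Barbour. Reversing the Berry--Esseen inequality. \emph{Proc. Amer. Math. Soc.} 90:107--110, 1984.
\bibitem[LA26]{LA26} S.~Laha and M.~Austern. A novel transport divergence with applications to strong coupling inequalities and efficient concentration inequalities. arXiv:2612.04286, 2026.
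\bibitem[Led92]{Led92} M.~Ledoux. Sur les d\'eviations mod\'er\'ees des sommes de variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 28, 1992.
\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Mir17]{Mir17} I.~Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem[MZ12]{MZ12} D.~M. Mason and H.~H. Zhou. Quantile coupling inequalities and their applications. \emph{Probab. Surveys} 9, 2012.
\bibitem[Nag79]{Nag79} S.~V. Nagaev. Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7, 1979.
\bibitem[Roz78]{Roz78} L.~V. Rozovskii. A lower bound of the remainder term in the central limit theorem. \emph{Math. Notes} 24:715--719, 1978.
\bibitem[Sak91]{Sak91} A.~I. Sakhanenko. Estimates of Berry--Esseen type for the probabilities of large deviations. \emph{Siberian Math. J.} 32:647--656, 1991.
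\bibitem[Sak96]{Sak96} A.~I. Sakhanenko. Estimates for the accuracy of coupling in the central limit theorem. \emph{Siberian Math. J.} 37, 1996.
\bibitem[Sak09]{Sak09} A.~I. Sakhanenko. Estimates of Berry--Esseen type for probabilities of large deviations under violation of Cram\'er condition. \emph{Sib. \`Elektron. Mat. Izv.} 6:191--198, 2009.
\bibitem[She10]{She10} I.~G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. \emph{Doklady Math.} 82, 2010.
\bibitem[SMM19]{SMM19} D.~M. Sommer, S.~Meiser and E.~Mohammadi. Privacy loss classes: the central limit theorem in differential privacy. \emph{PoPETs}, 2019.
\bibitem[ZDLS20]{ZDLS20} Q.~Zheng, J.~Dong, Q.~Long and W.~J. Su. Sharp composition bounds for Gaussian differential privacy via Edgeworth expansion. \emph{ICML}, 2020.
\bibitem[ZDW22]{ZDW22} Y.~Zhu, J.~Dong and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. \emph{AISTATS}, 2022.
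\end{thebibliography}
\end{document}
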